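# Temporal-Difference Learning with Arbitrary Monotone Bellman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that Q-learning and value iteration solve the same monotone dynamic programs, apart from boundary cases. If value iteration converges for every model near the true one, then totally asynchronous Q-learning converges with probability one under the Robbins–Monro conditions. The converse holds on open sets of models. We assume no contraction, concavity, growth condition or bound on the iterates. For Markov decision processes with state-action-dependent discounting we also settle the boundary, replacing eventual discounting by a necessary and sufficient condition. Under Epstein–Zin preferences, Q-learning converges whenever the Bellman equation has a solution. Double Q-learning is not monotone and behaves differently. It converges under every schedule when the spectral radius is below $1/2$, and it can fail at every constant discount factor in $(1/2,1)$.

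*Keywords:* Q-learning, Order stability, Eventual discounting, Recursive preferences, SARSA, Double Q-learning

## 1. Introduction

Q-learning (Watkins and Dayan, 1992) is a sampled form of value iteration, and its standard convergence proofs rest on a contraction. Many dynamic programs in economics and finance lack one. Discount factors exceed one when interest rates are negative, and recursive preferences are nonlinear in continuation values. Such models remain monotone, and their deterministic theory is well developed (Stachurski and Zhang, 2021, Sargent and Stachurski, 2025, Peng et al., 2026).

Yeh (2024) extends Q-learning to two such classes. The first consists of eventually discounting Markov decision processes (MDPs), where a contraction reappears in a weighted norm. The second has a concave Bellman operator and iterates confined to a known order interval. Both results suggest that learning should succeed whenever the Bellman operator is globally stable.

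We prove this principle for all finite monotone models, with one qualification: stability must survive small changes in the probabilities and payoffs (Theorem 3.1). On any open set of models, convergence of Q-learning is then equivalent to convergence of value iteration (Theorem 3.2). The qualification cannot be dropped (Example 3.1).

The proof follows a single sample path. We choose two blocks of time such that the iterates in the later block nearly dominate those in the earlier one. The coordinatewise maximum of the iterates across and between the blocks is then a subsolution of the Bellman equation of one nearby model. Stability of that model bounds the path.

There are three applications. First, we characterize the MDPs with nonnegative discount factors on which Q-learning converges under every schedule, and show that SARSA converges on all of them. Second, we treat Epstein–Zin preferences under the exact condition for the value function to exist. Third, we find the sharp threshold $1/2$ for double Q-learning under arbitrary schedules. The results are asymptotic, and they require each sampled operator to be monotone, not only the mean operator.

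*Related literature -* Tsitsiklis (1994) proves convergence for weighted sup-norm contractions. He also treats monotone nonexpansive maps with a unique fixed point, assuming that the iterates are bounded. His noise model is more general than ours. Boundedness was established by Yu and Bertsekas (2013) for stochastic shortest path problems and by Yu (2014) for a class of shortest path games. Proposition 5.1 contains both convergence theorems. The idea of comparing Q-learning with nearby models comes from those two papers and from the action-replay process of Watkins and Dayan (1992).

The ODE method requires Lipschitz dynamics and restricts how often the coordinates are updated relative to each other (Borkar and Meyn, 2000, Abounadi et al., 2002, Yu et al., 2024). Hahn et al. (2021) treat branching MDPs with positive costs and independently selected updates. The spectral condition for Epstein–Zin utility under a fixed policy is due to Borovička and Stachurski (2020) and Stachurski et al. (2022). Our example for double Q-learning is in the spirit of those of Williams and Baird (1993) for asynchronous policy iteration.

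Section 2 sets up the models and algorithms. Section 3 states the main results and Section 4 proves them. Section 5 covers concavity and recursive preferences.

## 2. Monotone Models and Learning Algorithms

### 2.1. Background

Let $\mathsf G$ be a finite set and let $I$ be $\mathbb R$, $(0,\infty)$ or $(-\infty,0)$. Vectors are ordered coordinatewise. A *monotone model* specifies, for each $i\in\mathsf G$,

1. a compact metric space $\Xi_i$ of shocks,
2. a probability measure $P_i$ on $\Xi_i$, and
3. a continuous map $F_i\colon I^{\mathsf G}\times\Xi_i\to I$ that is nondecreasing in its first argument.

Its *Q-factor Bellman operator* is

$$H_PQ(i):=\int F_i(Q,\xi)\,P_i(d\xi).$$

Let $\mathcal P$ be the set of all families $P=(P_i)$, with the weak topology. The map $(P,Q)\mapsto H_PQ$ is continuous. We write $H$ for the operator of the true model.

**Example 2.1.** Take a finite MDP with states $\mathsf X$, feasible state-action pairs $\mathsf G$, kernel $P$, rewards $r(x,a,x')$ and discount factors $\beta(x,a,x')\ge0$. Termination corresponds to $\beta=0$. Let $I=\mathbb R$, let $\Xi_{(x,a)}$ be the support of $P(x,a,\cdot)$, and set

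$$F_{(x,a)}(Q,x'):=r(x,a,x')+\beta(x,a,x')\max_bQ(x',b).\tag{1}$$

For a deterministic stationary policy $\sigma$, let $r_\sigma$ be the expected one-period reward and define

$$L_\sigma(x,x'):=\beta(x,\sigma(x),x')P(x,\sigma(x),x'),\qquad T_\sigma v:=r_\sigma+L_\sigma v,\qquad Tv:=\max_\sigma T_\sigma v.$$

The MDP is *eventually discounting* if $\rho(L_\sigma)<1$ for every $\sigma$, where $\rho$ is the spectral radius.

### 2.2. Robust Stability

For $\delta\in\mathbb R$, define the shift $S_\delta y$ to be $y+\delta$, $e^\delta y$ or $e^{-\delta}y$ in the three cases for $I$. Shifts act coordinatewise. They are affine, increase in $y$ and in $\delta$, and satisfy $S_\delta S_{\delta'}=S_{\delta+\delta'}$.

The *model $(P,\delta)$* has sample maps $S_\delta F_i$ and shock laws $P_i$. Its operator is $S_\delta H_P$.

Let $K$ be a monotone self-map of $I^{\mathsf G}$. Call $z$ a *subsolution* if $z\le Kz$ and a *supersolution* if $z\ge Kz$. The map $K$ is *globally stable* if it has a fixed point to which $K^nQ$ converges for every $Q$. Following Sargent and Stachurski (2025), it is *order stable* if it has a fixed point that lies above every subsolution and below every supersolution. In either case the fixed point is unique.

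**Definition 2.1.** A monotone model is *robustly stable* if $H$ has a fixed point $Q^*$ with the following property. For every $\eta>0$ there are $\delta>0$ and a neighborhood $N$ of $P$ such that, for all $P'\in N$ and $z\in I^{\mathsf G}$,

$$z\le S_\delta H_{P'}z\ \Rightarrow\ z\le S_\eta Q^*,\qquad z\ge S_{-\delta}H_{P'}z\ \Rightarrow\ z\ge S_{-\eta}Q^*.\tag{2}$$

Robust stability implies that $H$ is order stable.

### 2.3. Q-learning

Starting from $Q_0\in I^{\mathsf G}$, all algorithms below have the form

$$Q_{t+1}(i)=(1-\alpha_t(i))Q_t(i)+\alpha_t(i)Y_t(i).\tag{3}$$

Here $\alpha_t(i)\in[0,1]$, and $\alpha_t(i)=0$ when coordinate $i$ is not updated. Q-learning uses the target

$$Y_t(i)=F_i(Q_t^i,\xi_t(i))+w_t(i),\tag{4}$$

where $\xi_t(i)\in\Xi_i$ is a sampled shock and $w_t(i)$ is additive reward noise. We take $w=0$ unless $I=\mathbb R$.

As in Tsitsiklis (1994), information may be outdated: $Q^i_t(j):=Q_{\tau_t(i,j)}(j)$ for some dates $\tau_t(i,j)\le t$. The usual algorithm has $Q_t^i=Q_t$. A periodically refreshed target table is another special case.

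### 2.4. SARSA and Double Q-learning

Consider an MDP and an observed transition $(x,a,x')$. SARSA uses the target $r+\beta Q_t(x',a')$, where $a'$ is the next action taken. The learning policy is *greedy in the limit* if, w.p.1, its probability of choosing a non-greedy action tends to zero at every state (Singh et al., 2000).

Double Q-learning (van Hasselt, 2010) keeps two tables, so its index set is $\mathsf G\times\{A,B\}$. Table $A$ has target $r+\beta Q^B_t(x',b^A)$, where $b^A$ maximizes $Q^A_t(x',\cdot)$. Table $B$ is symmetric. The choice of table is encoded in the step sizes.

## 3. Main Results

### 3.1. Assumptions and Convergence

Let $(\mathscr F_t)$ be a filtration. The variables $Q_0$, $\alpha_t$ and $\tau_t$ are $\mathscr F_t$-measurable, and $\xi_t$ and $w_t$ are $\mathscr F_{t+1}$-measurable.

**Assumption 3.1.** For all $i$ and $j$, w.p.1,

(a) $\sum_t\alpha_t(i)=\infty$, $\sum_t\alpha_t(i)^2<\infty$ and $\tau_t(i,j)\to\infty$;

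(b) along the times with $\alpha_t(i)>0$, the law of $\xi_t(i)$ given $\mathscr F_t$ equals $P_i$ or, more generally, converges to it;

(c) $\mathbb E[w_t(i)\mid\mathscr F_t]=0$, and $\mathbb E[w_t(i)^2\mid\mathscr F_t]$ is bounded by a constant.

We say that *Q-learning solves* a model if its operator has a unique fixed point $Q^*$, and $Q_t\to Q^*$ w.p.1 from every $Q_0$ under every schedule satisfying Assumption 3.1.

**Theorem 3.1.** *Q-learning solves every robustly stable monotone model.*

**Theorem 3.2.** *Fix the maps $F_i$, and let $U\subset\mathcal P\times\mathbb R$ be an open set of models. The following statements are equivalent.*

*(a) Every model in $U$ has a globally stable operator.*

*(b) Every model in $U$ has an order stable operator.*

*(c) Q-learning solves every model in $U$.*

The implication from (c) to (b) needs only one schedule: synchronous updates with step size $1/(t+2)$ and no outdated information.

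### 3.2. The Exact Discounting Condition

For MDPs we can decide each individual model. A *class* of a policy $\sigma$ is a strongly connected component $C$ of the graph of $L_\sigma$. Write $L_C$ for the corresponding diagonal block.

Call $C$ *neutral* if there is a positive function $\varphi$ on $C$ such that

$$x\in C,\ P(x,\sigma(x),x')>0\quad\Longrightarrow\quad x'\in C\ \text{ and }\ \beta(x,\sigma(x),x')=\frac{\varphi(x)}{\varphi(x')}.\tag{5}$$

Thus a neutral class is closed, and its discount factors multiply to one around every cycle. Its *gain* is $\sum_{x\in C}\nu(x)r_\sigma(x)/\varphi(x)$, where $\nu$ is the stationary law of the chain on $C$.

**Assumption 3.2.** Some policy has $\rho(L_\sigma)<1$. Moreover, every class $C$ of every policy either has $\rho(L_C)<1$ or is neutral with negative gain.

This assumption contains both eventual discounting and the shortest path conditions of Bertsekas and Tsitsiklis (1991).

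**Theorem 3.3.** *For a finite MDP with nonnegative discount factors, the following are equivalent: (a) Assumption 3.2 holds; (b) the MDP is robustly stable; (c) Q-learning solves the MDP.*

The schedules that prove necessity use adaptive step sizes and a periodically refreshed target table.

**Example 3.1.** Let $\mathsf X=\{1,2\}$. Stopping has $r=0$ and $\beta=0$. Waiting has $r=-1$ and draws $x'$ uniformly, with $\beta=1/2$ if $x'=1$ and $\beta=3/2$ if $x'=2$. Then

$$Tv\equiv\max\{0,\,-1+v(1)/4+3v(2)/4\},$$

so value iteration reaches its fixed point in finitely many steps. The policy that always waits has a class of spectral radius one that is not neutral. Hence Q-learning does not solve this MDP, and openness cannot be dropped from Theorem 3.2.

**Proposition 3.1.** *Under Assumptions 3.1 and 3.2, SARSA with a learning policy that is greedy in the limit converges to $Q^*$ w.p.1.*

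### 3.3. Double Q-learning

**Proposition 3.2.** *(a) Suppose that $\rho(L_\sigma)<1/2$ for every $\sigma$ and that Assumption 3.1 holds for each entry of each table. Then $Q^A_t$ and $Q^B_t$ converge to $Q^*$ w.p.1.*

*(b) For every constant $\beta\in(1/2,1)$ there are a deterministic recurrent MDP, initial tables and a learning policy with the following properties. The algorithm follows one trajectory and updates $A$ and $B$ in turn. Every entry is updated infinitely often, with step size $1/n$ at its $n$-th update. Yet $\|Q_t^A-Q^*\|_\infty>1$ and $\|Q_t^B-Q^*\|_\infty>1$ for all $t$.*

Proposition 3.4 of Yeh (2024), following Theorem 1 of van Hasselt (2010), asks only that both tables be updated infinitely often. Part (b) shows that this is insufficient. The proofs in those papers also assume that the table is chosen by a fair coin, independently of the sample. Our example does not affect that case.

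## 4. Proofs for Main Results

### 4.1. Preliminaries

Replacing $Q$ by $-Q$ and $F_i(Q,\xi)$ by $-F_i(-Q,\xi)$ gives a monotone model on $-I$. This *reflection* exchanges subsolutions and supersolutions.

For $u\le t$, put

$$\pi_{u,t}(i):=\prod_{s=u}^{t-1}(1-\alpha_s(i)),\qquad\lambda_{s,t}(i):=\alpha_s(i)\,\pi_{s+1,t}(i).$$

Then $\sum_{s=u}^{t-1}\lambda_{s,t}(i)=1-\pi_{u,t}(i)$, and iterating (3) gives

$$Q_t(i)=\pi_{u,t}(i)Q_u(i)+\sum_{s=u}^{t-1}\lambda_{s,t}(i)Y_s(i).\tag{6}$$

When $\pi_{u,t}(i)\le1/2$, let $\hat P_{u,t}(i)$ be the empirical law of the shocks $\xi_s(i)$, $u\le s<t$, with weights $\lambda_{s,t}(i)/(1-\pi_{u,t}(i))$. Let $\hat w_{u,t}(i)$ be the average of the $w_s(i)$ with the same weights.

A sample path is *regular* if the following hold for all $i$ and $j$:

- $\sum_t\alpha_t(i)=\infty$ and $\tau_t(i,j)\to\infty$;
- $\hat P_{u,t}(i)\to P_i$ and $\hat w_{u,t}(i)\to0$ as $u\to\infty$, uniformly over $t$ with $\pi_{u,t}(i)\le1/2$.

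**Lemma 4.1.** *Under Assumption 3.1, almost every path is regular.*

*Proof.* Fix $i$ and drop it from the notation. Let $f$ belong to a countable dense subset of $C(\Xi)$, and set $\zeta_s:=f(\xi_s)-\mathbb E[f(\xi_s)\mid\mathscr F_s]$. The martingale $\sum_s\alpha_s\zeta_s$ has summable conditional variances w.p.1, so it converges w.p.1.

The factors $\pi_{s+1,t}$ are nonnegative, nondecreasing in $s$, and equal to one at $s=t-1$. Summation by parts gives

$$\Big|\sum_{s=u}^{t-1}\lambda_{s,t}\zeta_s\Big|\le\max_{u\le m<t}\Big|\sum_{s=m}^{t-1}\alpha_s\zeta_s\Big|.$$

The right side tends to zero as $u\to\infty$, uniformly in $t$. Normalizing the weights costs at most a factor of two. By Assumption 3.1(b), the conditional means of $f(\xi_s)$ tend to $\int f\,dP$ along the update times. This proves the claim for $\hat P$. For $\hat w$, take $\zeta_s=w_s$. ∎

### 4.2. Proof of Theorem 3.1

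The central lemma involves no probability.

**Lemma 4.2.** *Let the model be robustly stable. Suppose that $Q_t\in I^{\mathsf G}$ satisfies (3) along a regular path, with*

$$Y_t(i)\le F_i(Q^i_t,\xi_t(i))+w_t(i)$$

*at every update. Then $\limsup_tQ_t\le Q^*$. If the reverse inequality holds at every update, then $\liminf_tQ_t\ge Q^*$.*

*Proof.* By reflection, it suffices to prove the first claim. Suppose that it fails. Then there are $i_0$ and $\eta>0$ such that $Q_t(i_0)>S_\eta Q^*(i_0)$ infinitely often.

Choose $\delta\in(0,1/4]$ and a neighborhood $N=\prod_iN_i$ of $P$ such that

$$P'\in N,\quad z\le S_{4\delta}H_{P'}z\quad\Longrightarrow\quad z\le S_\eta Q^*.\tag{7}$$

We will use the inequality

$$2S_{-\delta}y-y\ge S_{-3\delta}y\qquad(y\in I).\tag{8}$$

It is clear for $I=\mathbb R$. On the half-lines it follows from $m^3-2m+1=(m-1)(m^2+m-1)$, with $m=e^{-\delta}$ for $y>0$ and $m=e^\delta$ for $y<0$.

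*Step 1: blocks.* By regularity there are times $t_0<t_1<\cdots$ such that, for all $i$, $j$ and $k$,

1. $\pi_{t_k,t_{k+1}}(i)\le1/2$;
2. $\tau_s(i,j)\ge t_k$ whenever $s\ge t_{k+1}$;
3. $\hat P_{u,t}(i)\in N_i$ and $|\hat w_{u,t}(i)|\le\delta$ whenever $u\ge t_0$ and $\pi_{u,t}(i)\le1/2$.

Define the coordinatewise maxima

$$M[k,\ell]:=Q^*\vee\max_{t_k\le t\le t_\ell}Q_t,\qquad B_k:=M[k,k+2].$$

*Step 2: two comparable blocks.* We have $B_k(i_0)>S_\eta Q^*(i_0)$ for infinitely many $k$. Among these, pass to a subsequence along which every $B_k(i)$ converges in the compact extended interval $[Q^*(i),\sup I]$.

If the limit of coordinate $i$ lies in $I$, then $B_\ell(i)\ge S_{-\delta}B_k(i)$ for all large $k$ and $\ell$ in the subsequence. Fix one $k$ that is large enough for all such coordinates. In each remaining coordinate the limit is $\sup I$, so $B_\ell(i)\ge B_k(i)$ for large $\ell$. Hence there is $\ell\ge k+2$ with $B_\ell\ge S_{-\delta}B_k$.

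Set $z:=M[k,\ell+2]$ and $y:=M[k+2,\ell+2]$. Since $z=B_k\vee y$ and $y\ge B_\ell$,

$$S_{-\delta}z\le y\le z,\qquad z(i_0)>S_\eta Q^*(i_0).\tag{9}$$

*Step 3: a nearby model.* We choose $P'\in N$ one coordinate at a time. If $y(i)=Q^*(i)$, take $P_i':=P_i$. Since $z\ge Q^*$,

$$H_{P'}z(i)\ge Q^*(i)=y(i)\ge S_{-\delta}z(i).$$

Otherwise $y(i)=Q_t(i)$ for some $t\in[t_{k+2},t_{\ell+2}]$. Let $u:=t_{k+1}$, so that $\pi:=\pi_{u,t}(i)\le1/2$, and take $P'_i:=\hat P_{u,t}(i)$. We have $Q_u\le z$, and $Q_s^i\le z$ for $u\le s<t$. Monotonicity of $F_i$ and (6) give

$$y(i)\le\pi z(i)+(1-\pi)\big(H_{P'}z(i)+\hat w_{u,t}(i)\big).$$

Rearranging and using (9) and (8), we obtain

$$H_{P'}z(i)+\hat w_{u,t}(i)\ge z(i)-\frac{z(i)-y(i)}{1-\pi}\ge2y(i)-z(i)\ge S_{-3\delta}z(i).$$

The term $\hat w_{u,t}(i)$ is at most $\delta$, and it vanishes unless $I=\mathbb R$.

In both cases $z(i)\le S_{4\delta}H_{P'}z(i)$. Now (7) gives $z\le S_\eta Q^*$, which contradicts (9). ∎

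*Proof of Theorem 3.1.* Apply both parts of Lemma 4.2 to (4) on the regular paths given by Lemma 4.1. ∎

Suppose that $w=0$ and that each coordinate is updated infinitely often, with step size $1/n$ at its $n$-th update. Then the condition on $\hat P$ holds as soon as the ordinary empirical law of its shocks converges to $P_i$. In this case the theorem needs no independence or Markov property.

### 4.3. Proof of Theorem 3.2

**Lemma 4.3.** *If $S_\delta H_{P'}$ is order stable for all $(P',\delta)$ near $(P,0)$, then the model $(P,0)$ is robustly stable.*

*Proof.* For small $\delta\ge0$, let $Q^\delta$ be the fixed point of $S_\delta H_P$. It is a subsolution for every larger shift, so $Q^\delta$ is nondecreasing in $\delta$. As $\delta\downarrow0$ it decreases to a fixed point of $H_P$, which must be $Q^*$.

Given $\eta$, choose a small $\delta>0$ with $Q^{2\delta}\le S_\eta Q^*$. Since $S_\delta H_PQ^{2\delta}=S_{-\delta}Q^{2\delta}$, the vector $Q^{2\delta}$ is a supersolution of $S_\delta H_{P'}$ for all $P'$ near $P$. By order stability, it dominates every subsolution of that operator. This is the first half of (2). Reflection gives the second. ∎

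*Proof of Theorem 3.2.* Assume (a). If $z\le Kz$ for the operator $K$ of a model in $U$, then $z\le K^nz$ for all $n$, so $z$ lies below the fixed point. Supersolutions are symmetric. This gives (b).

Assume (b). By Lemma 4.3 every model in $U$ is robustly stable, and Theorem 3.1 gives (c). The model with one shock whose sample map is the operator $K$ is also robustly stable. Value iteration is (3) for this model with $\alpha\equiv1$, and its path is regular. Lemma 4.2 gives (a).

Assume (c). After absorbing a shift into $F$, consider a model $(P,0)\in U$ and a subsolution $z$. Let $Q^\delta$ be the unique fixed point of the model $(P,\delta)$, for small $\delta>0$. Run synchronous Q-learning in that model from $Q_0=z$, with independent shocks, $w=0$ and $\alpha_t=1/(t+2)$. Then

$$(t+1)Q_t(i)=z(i)+\sum_{s<t}S_\delta F_i(Q_s,\xi_s(i)).$$

The random walks $\sum_{s<t}[S_\delta F_i(z,\xi_s(i))-z(i)]$ are independent across $i$ and have positive drift. With positive probability, all of them stay nonnegative forever. On that event, induction gives $Q_t\ge z$ for every $t$. Hence $z\le Q^\delta$.

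The same argument, started from a model $(P,\delta')$ with $z=Q^{\delta'}$, shows that $Q^\delta$ is nondecreasing in $\delta$. By continuity and uniqueness, $Q^\delta\downarrow Q^*$ as $\delta\downarrow0$. Thus $z\le Q^*$. Reflection handles supersolutions and gives (b). ∎

### 4.4. Proof of Theorem 3.3

**Lemma 4.4.** *Under Assumption 3.2, $H$ is order stable. Moreover, every policy $\sigma$ that is greedy for $Q^*$ has $\rho(L_\sigma)<1$.*

*Proof.* Suppose that $v\le T_\sigma v$. If $\sigma$ had a neutral class, we could multiply this inequality by $\nu/\varphi$ and sum over the class. By (5), the terms in $v$ would cancel and the gain would be nonnegative, contrary to Assumption 3.2. Hence $\rho(L_\sigma)<1$, and

$$v\le T_\sigma v\le v_\sigma:=\sum_{n\ge0}L_\sigma^nr_\sigma.$$

Every subsolution of $T$ therefore lies below some $v_\sigma$ with $\rho(L_\sigma)<1$. Every supersolution of $T$ is a supersolution of each $T_\sigma$, so it lies above all such $v_\sigma$.

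Next, start from a policy with $\rho(L_\sigma)<1$, and choose $\sigma'$ with $T_{\sigma'}v_\sigma=Tv_\sigma\ge v_\sigma$. Then $\rho(L_{\sigma'})<1$ and $v_\sigma\le Tv_\sigma\le v_{\sigma'}$. There are finitely many policies, so repeating this step produces a fixed point $v^*$. Thus $T$ is order stable.

Define $Q^*(x,a):=\sum_{x'}P(x,a,x')[r(x,a,x')+\beta(x,a,x')v^*(x')]$, which is a fixed point of $H$. If $z\le Hz$, then $\max_az(\cdot,a)$ is a subsolution of $T$, so $z\le Hz\le Q^*$. Supersolutions are handled in the same way. The last claim follows from the first paragraph with $v=v^*$. ∎

For necessity, we show that a schedule can select favorable samples at a small cost in $\sum\alpha_t^2$.

**Lemma 4.5.** *Let $\zeta_n$ be IID with finitely many values and mean $m$. Suppose that the largest value $\bar m$ has probability at least $p$. Let $\varepsilon\in(0,1]$ and consider $y_{n+1}=(1-\alpha_n)y_n+\alpha_n\zeta_n$. There are step sizes, each chosen before its sample, and a stopping time $J$, finite w.p.1, such that*

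$$\sum_{n<J}\alpha_n\ge1,\qquad\mathbb E\sum_{n<J}\alpha_n^2\le\frac{2\varepsilon^2}p,\qquad y_J\ge\max\Big\{y_0\wedge m,\ m+\frac\varepsilon2(\bar m-m)-1\Big\}.$$

*Proof.* With the step sizes $\varepsilon/(2n)$, $n\ge1$, the iterates converge to $m$ w.p.1, by (6) and Lemma 4.1. If $\bar m=m$, use these steps until their sum reaches one and $y\ge m-1$. The iterates stay between $y_0$ and $m$.

If $\bar m>m$, use these steps until their sum reaches one and $y\ge m-\varepsilon(\bar m-m)/2$. Then take one step of size $\varepsilon$. If its sample is $\bar m$, stop, since now $y\ge m+\varepsilon(\bar m-m)/2$. Otherwise begin a new attempt. Each attempt adds at most $2\varepsilon^2$ to the sum of squares and succeeds with probability at least $p$. ∎

*Proof of Theorem 3.3.* Assume (a). Nearby models have the same supports, and hence the same classes. Condition (5) is unchanged, and the strict inequalities in Assumption 3.2 persist. Lemmas 4.4 and 4.3 give (b). Theorem 3.1 shows that (b) implies (c).

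Assume (c). Fix a square-summable sequence in $(0,1]$, and run Q-learning in rounds, using one term $\varepsilon$ of the sequence in each round. Within a round, compute all targets from the table $Q$ at its start, and apply Lemma 4.5 to each coordinate in turn. We can take $p$ to be the smallest positive transition probability. This schedule satisfies Assumption 3.1. The table $Q'$ at the end of the round satisfies

$$Q'\ge Q\wedge HQ,\qquad Q'(i)\ge\Big(1-\frac\varepsilon2\Big)HQ(i)+\frac\varepsilon2\max_{x'\in\Xi_i}F_i(Q,x')-1.\tag{10}$$

By the first inequality, a run that starts above a subsolution $z$ ends every round above $z$. Convergence gives $z\le Q^*$.

Let $v^*:=\max_aQ^*(\cdot,a)$, which is a fixed point of $T$. If $v\le Tv$, then the Q-factor $z$ generated by $v$ is a subsolution of $H$, and $v\le Tv=\max_az(\cdot,a)$. Therefore

$$v\le Tv\quad\Longrightarrow\quad v\le v^*.\tag{11}$$

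Choose $\sigma$ with $T_\sigma v^*=v^*$. If $\rho(L_\sigma)\ge1$, adding a nonnegative Perron eigenvector to $v^*$ violates (11). This proves the first part of Assumption 3.2.

Now let $C$ be a class of any policy $\sigma$, with $\rho(L_C)\ge1$. Let $\varphi$ be the Perron eigenvector of $L_C$, which is positive on $C$, and extend it by zero. If $\rho(L_C)>1$, then $v^*+s\varphi$ is a subsolution of $T$ for large $s$, which violates (11). Hence $L_C\varphi=\varphi$.

Suppose that $C$ is not neutral. For $x\in C$, the variable $\beta(x,\sigma(x),x')\varphi(x')$ has mean $\varphi(x)$. Since (5) fails, there are $x_0\in C$ and a possible successor $x_1\in C$ with

$$\beta(x_0,\sigma(x_0),x_1)\varphi(x_1)>\varphi(x_0).$$

Mix the transition law at $x_0$ with a point mass at $x_1$, giving the point mass weight $\varepsilon/2$. Let $L^\varepsilon$ be the resulting version of $L_C$. Then $L^\varepsilon\ge L_C/2$ and $L^\varepsilon\varphi=\varphi+c_0\varepsilon\mathbb 1_{x_0}$, where $c_0>0$. With $n:=|C|$, irreducibility gives a constant $c_1>0$ such that

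$$(L^\varepsilon)^n\varphi=\varphi+c_0\varepsilon\sum_{j<n}(L^\varepsilon)^j\mathbb 1_{x_0}\ge(1+c_1\varepsilon)\varphi.$$

Start above $Q^*$, so that every round ends above $Q^*$. This bounds the contribution of states outside $C$ from below. Writing $q(x):=Q(x,\sigma(x))$ on $C$, the second inequality in (10) gives $q'\ge L^\varepsilon q-c_2\varphi$. Thus $n$ rounds with the same $\varepsilon$ turn a bound $q\ge s\varphi$, with $s\ge0$, into

$$q\ge\big((1+c_1\varepsilon)s-c_3\big)\varphi.$$

The constants do not depend on $s$ or $\varepsilon$.

Use $\varepsilon_j=j^{-2/3}$ in the $j$-th group of $n$ rounds, and put $\Pi_j:=\prod_{l\le j}(1+c_1\varepsilon_l)$. Then $\sum_j1/\Pi_j<\infty$. After $j$ groups, the coefficient of $\varphi$ is $\Pi_j(s-c_3\sum_{l\le j}1/\Pi_l)$. For a large initial $s$, it stays positive and tends to infinity. This contradicts (c), so $C$ is neutral.

Finally, let $g$ be the gain of $C$, and let $P_C$ be the transition matrix on $C$. Solve the Poisson equation $h-P_Ch=r_\sigma/\varphi-g$. Define $v:=(h+s)\varphi$ on $C$ and $v:=v^*$ elsewhere, with $s$ so large that $v>v^*$ on $C$. Then $T_\sigma v=v+g\varphi$ on $C$, while $Tv\ge Tv^*=v$ off $C$. By (11), $g<0$. ∎

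### 4.5. Remaining Proofs in Section 3

*Proof of Proposition 3.1.* Take the shock to be $(x',k)$, where $k$ is the rank of $Q_t(x',a')$ among the entries of $Q_t(x',\cdot)$. Greedy actions have rank one. In (1), replace the maximum by the $k$-th largest entry. This defines a monotone model for which SARSA has the form (4). The limiting shock law has $k=1$, so its operator is $H$. By Theorem 3.1, it suffices to verify (2) for this model.

The $k$-th largest entry is at most the maximum. Hence a subsolution of a nearby model is a subsolution of a nearby MDP, and the first half of (2) follows from Theorem 3.3.

For the second half, let $\sigma$ be greedy for $Q^*$, and define

$$K((x,a),(x',b)):=P(x,a,x')\beta(x,a,x')\mathbb 1\{b=\sigma(x')\}.$$

Then $Q^*=\bar r+KQ^*$, where $\bar r$ is the expected reward, and $\rho(K)=\rho(L_\sigma)<1$.

Suppose that $z\ge H_{P'}z-\delta$. Replace each rank-one entry on the right by the weakly smaller number $z(x',\sigma(x'))$. This gives $z\ge\bar r'-\delta+K'z$ for a nonnegative matrix $K'$. As $P'$ tends to the limiting law, $(\bar r',K')\to(\bar r,K)$, uniformly in $z$. Therefore $z\ge\sum_n(K')^n(\bar r'-\delta)$, and this bound tends to $Q^*$ when also $\delta\to0$. ∎

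*Proof of Proposition 3.2(a).* Each target is at most $r+\beta\max_{b,D}Q_t^D(x',b)$, where $D\in\{A,B\}$. This is the sample map of the MDP with every action duplicated. By Theorem 3.3 and Lemma 4.2,

$$\eta_t:=\max_{x,a,D}\,(Q_t^D(x,a)-Q^*(x,a))^+\to0\quad\text{w.p.1}.$$

Put $E_t^D:=Q^*-Q^D_t$ and $e_t(x'):=\max_{b,D}E_t^D(x',b)$. Then

$$Q^B_t(x',b^A)\ge Q^*(x',b^A)-e_t(x')\ge Q^A_t(x',b^A)-\eta_t-e_t(x')\ge v^*(x')-2e_t(x')-\eta_t.$$

The same bound holds with the tables exchanged. Hence $E_t$ satisfies (3) with targets at most

$$\big[Q^*(x,a)-r-\beta v^*(x')\big]+2\beta\,e_t(x')+\|\beta\|_\infty\eta_t.$$

The first two terms form the sample map of an MDP with mean-zero rewards and discount factors $2\beta$. That MDP is eventually discounting, and its fixed point is zero. The last term tends to zero, so it can serve as $w_t$ on a regular path. Lemma 4.2 gives $\limsup_tE_t\le0$. ∎

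*Proof of Proposition 3.2(b).* Let $\mathsf X=\mathbb Z/3\mathbb Z$. There are four actions $0,1,2,3$, with rewards $0,-1,-1,-2$. Each action moves $x$ to $x+1$. Thus $Q^*(x,0)=0$. Put $\eta:=\beta-1/2$.

We keep every entry nonpositive and maintain, at every state,

$$Q^A(x,1),\,Q^B(x,2)\in[-1-\eta,-1],\qquad Q^B(x,1),\,Q^A(x,2),\,Q^A(x,3),\,Q^B(x,3)\le-2.\tag{12}$$

Call $x$ *high* (H) if both of its entries for action $0$ are at least $-\eta$. Call it *low* (L) if both are below $-1-\eta$.

At a high state, both tables choose action $0$, so both continuation values lie in $[-\eta,0]$. At a low state, table $A$ chooses action $1$ and table $B$ chooses action $2$, so both continuation values are at most $-2$. The targets at $x$ therefore lie in the following ranges.

| State $x+1$ | Action $0$ | Actions $1$ and $2$ |
|---|---|---|
| high | $[-\beta\eta,\,0]$ | $[-1-\eta,\,-1]$ |
| low | at most $-1-2\eta$ | at most $-2$ |

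The target for action $3$ is always at most $-2$.

Suppose that $x+1$ is high or low. A *phase at $x$* proceeds as follows. At the other two states, always play action $3$. The cycle has odd length, so successive visits to a state update different tables. Use the first two visits to $x$ to update $Q^A(x,1)$ and $Q^B(x,2)$ if $x+1$ is high, and to update $Q^A(x,2)$ and $Q^B(x,1)$ if it is low. Then play action $0$ at $x$ until $x$ has the same type as $x+1$.

The phase is finite, because the step sizes have infinite sum and the targets lie strictly beyond the required threshold. It preserves (12) and the types of the other states.

Start from tables satisfying (12) with types HHL at states $0,1,2$. Run phases at $1,2,0,1,2,0,\ldots$. The types follow the cycle

$$\mathrm{HHL}\to\mathrm{HLL}\to\mathrm{HLH}\to\mathrm{LLH}\to\mathrm{LHH}\to\mathrm{LHL}\to\mathrm{HHL}.$$

Each state changes type in both directions in every cycle, so all entries are updated infinitely often. At every time some state is low. At that state, both tables have error greater than one and both greedy actions are suboptimal. ∎

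## 5. Learning with Concavity and Recursive Preferences

In many models, robust stability reduces to uniqueness of the solution. The proofs for this section are in the Appendix.

**Assumption 5.1.** $F_i(S_\delta Q,\xi)\le S_\delta F_i(Q,\xi)$ for all $i$, $Q$, $\xi$ and $\delta>0$.

For $I=\mathbb R$, this says that the sample maps are nonexpansive in the sup norm. For $I=(0,\infty)$, it says that they are subhomogeneous, which is weaker than concavity.

**Proposition 5.1.** *Let Assumption 5.1 hold. If $H$ has exactly one fixed point, then the model is robustly stable and Q-learning solves it. If the inequality in Assumption 5.1 is always strict, existence of a fixed point suffices.*

With $I=\mathbb R$, the proposition covers every finite shortest path problem or game whose Q-factor Bellman equation has a unique solution. No boundedness hypothesis is needed.

**Example 5.1.** Section 6 of Yeh (2024) studies the sample map $g(c+\beta\min_bQ(x',b))$, where $g$ is increasing and concave and $g(c)>0$. This map is concave in $Q$ and positive at zero, so Assumption 5.1 holds strictly on $(0,\infty)$. Q-learning therefore converges from every positive table whenever a positive solution exists. The condition $g(\|c\|+\|\beta\|K)\le K$ imposed there, and the restriction $Q_0\le K$, can both be dropped.

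Now consider Epstein–Zin preferences with consumption $c(x,a)>0$ and discount factors $\beta(x,a)>0$:

$$v(x)=\max_a\Big\{c(x,a)^p+\beta(x,a)\Big[\sum_{x'}P(x,a,x')v(x')^\gamma\Big]^{p/\gamma}\Big\}^{1/p}.\tag{13}$$

Here $p$ and $\gamma$ are nonzero, and we write $\theta:=\gamma/p$. The learner knows its preferences but not $P$. It learns $Q^*(x,a)=\sum_{x'}P(x,a,x')v(x')^\gamma$ on $I=(0,\infty)$, using

$$F_{(x,a)}(Q,x'):=\Big(\max_b\big\{c(x',b)^p+\beta(x',b)Q(x',b)^{1/\theta}\big\}^{1/p}\Big)^\gamma.\tag{14}$$

Define $A_\sigma(x,x'):=\beta(x,\sigma(x))^\theta P(x,\sigma(x),x')$.

**Proposition 5.2.** *Q-learning solves the model (14) if and only if (13) has a positive solution. If every policy induces an irreducible chain, this is equivalent to*

$$\rho(A_\sigma)^{1/\theta}<1\quad\text{for every }\sigma\text{ when }p>0,\qquad\text{for some }\sigma\text{ when }p<0.$$

## Appendix A. Proofs for Section 5

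*Proof of Proposition 5.1.* Suppose that the first half of (2) fails for some $\eta$. Then there are $P^k\to P$, $\delta_k\to0$ and $z_k\le S_{\delta_k}H_{P^k}z_k$ with $z_k\not\le S_\eta Q^*$.

By Assumption 5.1, downward shifts of subsolutions are subsolutions. We may therefore assume that $z_k\le S_\eta Q^*$, with equality in some coordinate. Enlarge $\delta_k$, keeping $\delta_k\to0$, so that $Q^*$ is also a subsolution of $S_{\delta_k}H_{P^k}$. Then so is $z_k\vee Q^*$.

These vectors lie in the compact order interval $[Q^*,S_\eta Q^*]$. A limit point $z$ satisfies $z\le Hz$, $z\ge Q^*$ and $z\ne Q^*$. The sequence $H^nz$ increases and is bounded by $S_\eta Q^*$. It converges to a second fixed point, which is a contradiction. Reflection gives the other half of (2), and Theorem 3.1 applies.

In the strict case, let $Q$ and $Q'$ be fixed points with $Q'\not\le Q$. Let $\delta>0$ be minimal with $Q'\le S_\delta Q$. Then $Q'\le HS_\delta Q<S_\delta Q$ in every coordinate, contradicting minimality. ∎

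*Proof of Proposition 5.2.* The map (14) is a maximum or a minimum of functions $f(y)=(c^p+\beta y^{1/\theta})^\theta$ of single entries of $Q$. Each $f$ is increasing, and

$$f(\lambda y)/\lambda=(c^p\lambda^{-1/\theta}+\beta y^{1/\theta})^\theta$$

is strictly decreasing in $\lambda$ for either sign of $\theta$. So Assumption 5.1 holds strictly. Fixed points of $H$ correspond to positive solutions of (13), and Proposition 5.1 gives the first claim.

For the second claim, put $u:=v^p$ and $W_\sigma u:=c_\sigma^p+(A_\sigma u^\theta)^{1/\theta}$, with powers taken coordinatewise. Equation (13) becomes $u=Wu$, where $W=\max_\sigma W_\sigma$ if $p>0$ and $W=\min_\sigma W_\sigma$ if $p<0$.

These maps are continuous, monotone and bounded below by $\min c^p$. Each therefore has a positive fixed point exactly when it has a positive supersolution. They are strictly subhomogeneous, so the fixed point is unique.

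If $W_\sigma u\le u$, then $(A_\sigma u^\theta)^{1/\theta}<u$, and the Perron–Frobenius theorem gives $\rho(A_\sigma)^{1/\theta}<1$. Conversely, suppose that this spectral inequality holds, and let $\varphi$ be the Perron eigenvector of $A_\sigma$. Then every large multiple of $\varphi^{1/\theta}$ is a supersolution of $W_\sigma$.

For $p<0$, a vector is a supersolution of $W$ exactly when it is a supersolution of some $W_\sigma$. This proves the claim in that case.

For $p>0$, a fixed point of $W$ is a supersolution of every $W_\sigma$, which proves necessity. For sufficiency, let $u_\sigma$ be the fixed point of $W_\sigma$, and choose $\sigma'$ with $W_{\sigma'}u_\sigma=Wu_\sigma\ge u_\sigma$. The iterates of $W_{\sigma'}$ from $u_\sigma$ increase and are bounded by a large supersolution. Hence $u_\sigma\le Wu_\sigma\le u_{\sigma'}$. There are finitely many policies, so repeating this step yields a fixed point of $W$. ∎
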